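# Iterative Parameter Estimate with Batched Binary-Valued Observations: A Short Proof of the Exponential Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the theorem of Bi and Zhao (2014) that the Expectation Maximization (EM) iteration for a linear system with binary-valued observations converges exponentially to the Maximum Likelihood (ML) estimate. The only inequalities needed for the normal distribution are that a normal variable conditioned to be positive has positive mean and positive variance. One estimate then yields the uniqueness of the ML estimate, the convergence and the original error bound. The rate depends on the data only, and not on the initial value.

**Keywords:** Binary-valued observation, maximum likelihood estimate, EM algorithm, probit model, exponential rate.

## 1. INTRODUCTION

Identifying a linear system with Gaussian noise through a binary sensor leads to a probit likelihood, whose maximum point generally has no closed form. It can be computed by the EM algorithm of Dempster et al. (1977), see, e.g., Godoy et al. (2011).

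Bi and Zhao (2014, Theorem 6) showed that this iteration converges exponentially whenever the ML estimate exists. Their proof combines local strong concavity, a covering argument for level sets, the ascent property of EM, a Lyapunov function for the increments and the Cauchy criterion. It also invokes the monotonicity of $p=-(\log F)''$, where $F$ is the normal distribution function, see Sampford (1953). Their theorem asserts a rate that depends on the data. The constant in their proof is a lower bound of $p$ along the trajectory, so it also depends on the initial value.

General results on gradient ascent do not remove this dependence. Applied on a level set, they give a rate that depends on that set. They cannot be applied on the whole space, since global strong concavity requires more than the existence of the ML estimate, see Chak et al. (2026) and Section 5. A global rate is known under a Gaussian prior, see, e.g., Caprio et al. (2026), but it equals 1 when the prior is removed.

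The closest earlier argument is due to Qin and Hobert (2019), who built on Roy and Hobert (2007). They studied a Gibbs sampler whose conditional mean is the EM map with zero threshold. Their Propositions 6 and 28 (arXiv numbering) imply that this map contracts towards the maximum point. They take the existence and uniqueness of that point as known, bound $p$ away from zero on half-lines, and treat separately each cone of a decomposition of the parameter space by sign patterns.

This paper shares their idea of measuring the error from the maximum point in the norm defined by the inputs, and of gaining from the observations whose fit is worsened by the error. The simplification is to estimate a chord instead of a derivative. The iteration is built from a positive increasing function, which cannot fall by more than its own value. This makes the monotonicity and the tail behavior of $p$ unnecessary. Moreover, one observation per step is enough, so no decomposition into cones is needed, and the inequality that selects this observation also gives the existence of the ML estimate. The proof uses no cited result, no Hessian matrix and no ascent property.

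Section 2 states the problem and the algorithm. Section 3 proves a scalar lemma and the existence of the ML estimate. Section 4 proves the main theorem. Section 5 gives an example, and Section 6 is a summary.

## 2. PROBLEM FORMULATION

This section recalls the setting of Bi and Zhao (2014) and absorbs the observations into signs.

### 2.1 Binary-valued system

The system is

$$
y_k=\phi_k^T\theta+e_k,\qquad s_k=I_{[y_k\le C]},\qquad 1\le k\le N. \tag{1}
$$

The inputs $\phi_k\in\mathbb R^n$, the observations $s_k$ and the threshold $C\in\mathbb R$ are known, and are called the data. The parameter $\theta\in\mathbb R^n$ is unknown. The noises $e_k$ are independent standard normal variables, with density $f$ and distribution function $F$.

**Assumption 1.** $A=\sum_{k=1}^N\phi_k\phi_k^T>0$.

Write $\|\cdot\|$ for the Euclidean norm, and define

$$
\psi_k=(1-2s_k)\phi_k,\qquad z_k(\theta)=(1-2s_k)(\phi_k^T\theta-C).
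$$

Then $A=\sum_k\psi_k\psi_k^T$, and a second norm is given by

$$
\|\gamma\|_A^2=\gamma^TA\gamma=\sum_{k=1}^N(\psi_k^T\gamma)^2. \tag{2}
$$

### 2.2 Maximum likelihood criterion

Since $1-F(x)=F(-x)$, the log-likelihood function of (1) is

$$
l(\theta)=\sum_{k=1}^N\log F(z_k(\theta)). \tag{3}
$$

An ML estimate is a maximum point of $l$ on $\mathbb R^n$.

### 2.3 Iterative estimate algorithm

From an arbitrary $\hat\theta_1\in\mathbb R^n$, the EM iteration is

$$
\hat\theta_{t+1}=\hat\theta_t-A^{-1}\sum_{k=1}^N\phi_kf(C-\phi_k^T\hat\theta_t)
\left[\frac{I_{[s_k=1]}}{F(C-\phi_k^T\hat\theta_t)}-\frac{I_{[s_k=0]}}{1-F(C-\phi_k^T\hat\theta_t)}\right]. \tag{4}
$$

With $m=f/F$, this reads $\hat\theta_{t+1}=M(\hat\theta_t)$, where

$$
M(\theta)=\theta+A^{-1}\sum_{k=1}^N\psi_k\,m(z_k(\theta))=\theta+A^{-1}\nabla l(\theta). \tag{5}
$$

In particular, every ML estimate is a fixed point of $M$.

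## 3. EXISTENCE OF THE ML ESTIMATE

This section proves one fact about the normal distribution and one about the data.

**Lemma 1.** The function $h(x)=x+m(x)$ satisfies $h>0$ and $0<h'<1$ on $\mathbb R$. For every $a\in\mathbb R$ there is $\kappa(a)\in[1/2,1)$ such that

$$
|h(a+u)-h(a)|\le\kappa(a)\,|u|\qquad\text{for all }u\le0. \tag{6}
$$

**Proof.** From $f'(x)=-xf(x)$ we get $h'=1-mh$. Fix $x$, and let $Y$ have the density $g(y)=f(y-x)/F(x)$ on $[0,\infty)$. Since $(y-x)g(y)=-g'(y)$,

$$
E[Y-x]=g(0)=m(x),\qquad E[Y(Y-x)]=-\int_0^\infty yg'(y)\,dy=1.
$$

Hence $h(x)=EY>0$ and $h'(x)=1-m(x)h(x)=\operatorname{Var}Y>0$. Also $h'<1$, because $mh>0$.

Let $\kappa(a)$ be the larger of $1/2$ and the maximum of $h'$ on $[a-2h(a),a]$. For $-2h(a)\le u\le0$, the mean value theorem gives (6). For $u<-2h(a)$, we have $0<h(a)-h(a+u)<h(a)<|u|/2$. □

**Definition 1** (Bi and Zhao, 2014). The data are *effective* if no $\gamma\ne0$ satisfies $\psi_k^T\gamma\ge0$ for all $k$.

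**Lemma 2.** Under Assumption 1, if the data are effective, then there is $\delta\in(0,1]$ such that

$$
\min_k\psi_k^T\gamma\le-\delta\|\gamma\|_A\qquad\text{for all }\gamma\in\mathbb R^n, \tag{7}
$$

and an ML estimate exists.

**Proof.** The left side of (7) is continuous and negative on the compact set $\{\|\gamma\|_A=1\}$. Let $-\delta$ be its maximum there. Scaling gives (7), and (2) gives $\delta\le1$. All terms of (3) are negative, so keeping only the smallest one yields

$$
l(\theta)\le\log F\big(|C|-\delta\|\theta\|_A\big)\to-\infty\qquad\text{as }\|\theta\|_A\to\infty.
$$

Thus the continuous function $l$ attains its maximum. □

**Remark 1.** The bounds $0<h'<1$ and their interpretation through a variance are classical, see Sampford (1953). So is the existence criterion, see Silvapulle (1981). A constant similar to $\delta$ is used for logistic regression by Freund et al. (2018).

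## 4. CONVERGENCE OF THE ITERATIVE ESTIMATE

This section shows that each step of (4) shrinks the distance to the ML estimate by a fixed factor.

**Assumption 2.** The data are effective.

**Remark 2.** This assumption cannot be dropped. If $\gamma\ne0$ and all $\psi_k^T\gamma\ge0$, then one of these numbers is positive by (2). Hence $\gamma^T\nabla l(\theta)=\sum_km(z_k(\theta))\psi_k^T\gamma>0$ for every $\theta$, and no ML estimate exists.

The main result is Theorem 6 of Bi and Zhao (2014).

**Theorem 3.** Under Assumptions 1 and 2, there is exactly one ML estimate $\hat\theta$. There is $\epsilon\in(0,1)$, depending only on the data, such that for every $\hat\theta_1\in\mathbb R^n$ and every $t\ge1$ the iteration (4) satisfies

$$
\|\hat\theta_t-\hat\theta\|\le\sqrt{\frac{Q_1}{\lambda_{\min}(A)}}\cdot\frac{(\sqrt{1-\epsilon})^{\,t}}{1-\sqrt{1-\epsilon}}, \tag{8}
$$

where $Q_1=(1-\epsilon)^{-1}\|\hat\theta_2-\hat\theta_1\|_A^2$ and $\lambda_{\min}(A)$ is the least eigenvalue of $A$.

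**Proof.** Take $\delta$ and an ML estimate $\hat\theta$ from Lemma 2, and set

$$
a_k=z_k(\hat\theta),\qquad \kappa=\max_k\kappa(a_k),\qquad \epsilon=(1-\kappa^2)\delta^2\in(0,1).
$$

For any $\theta\in\mathbb R^n$, put

$$
u_k=\psi_k^T(\theta-\hat\theta),\qquad v_k=h(a_k+u_k)-h(a_k),\qquad w=M(\theta)-\hat\theta.
$$

Since $M(\hat\theta)=\hat\theta$ and $z_k(\theta)=a_k+u_k$, formula (5) gives

$$
Aw=\sum_k\psi_k\big[u_k+m(a_k+u_k)-m(a_k)\big]=\sum_k\psi_kv_k.
$$

By (2) and the Cauchy–Schwarz inequality,

$$
\|w\|_A^2=\sum_k(\psi_k^Tw)v_k\le\|w\|_A\Big(\sum_kv_k^2\Big)^{1/2}.
$$

Now $|v_k|\le|u_k|$ for every $k$, because $0<h'<1$. By (7), some index $j$ has $u_j\le-\delta\|\theta-\hat\theta\|_A$, and for this index (6) gives $|v_j|\le\kappa|u_j|$. Therefore

$$
\|M(\theta)-\hat\theta\|_A^2\le\sum_kv_k^2\le\sum_ku_k^2-(1-\kappa^2)u_j^2\le(1-\epsilon)\|\theta-\hat\theta\|_A^2. \tag{9}
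$$

By (9), $M$ has no fixed point other than $\hat\theta$. So the ML estimate is unique, and $\epsilon$ is determined by the data.

Finally, let $q=\sqrt{1-\epsilon}$ and $d_t=\|\hat\theta_t-\hat\theta\|_A$. By (9) and the triangle inequality,

$$
d_t\le q^{t-1}d_1,\qquad d_1\le\|\hat\theta_2-\hat\theta_1\|_A+d_2\le q\sqrt{Q_1}+qd_1.
$$

Hence $\sqrt{\lambda_{\min}(A)}\,\|\hat\theta_t-\hat\theta\|\le d_t\le\sqrt{Q_1}\,q^t/(1-q)$, which is (8). □

**Remark 3.** A constant taken along the trajectory, as in the original proof, is also covered. Suppose that $p=1-h'\ge\epsilon_0>0$ on a closed interval containing all $z_k(\hat\theta_t)$, and hence their limits $a_k$. At $\theta=\hat\theta_t$ we then have $|v_k|\le(1-\epsilon_0)|u_k|$ for every $k$. Thus $d_{t+1}\le(1-\epsilon_0)d_t$, and (8) holds with $\epsilon_0$ in place of $\epsilon$.

## 5. AN EXAMPLE

This section shows why (9) compares $\theta$ with $\hat\theta$ rather than with an arbitrary second point. It is not part of the proof.

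Take $C=0$, $(s_1,s_2,s_3)=(0,0,1)$ and

$$
\phi_1=(1,0)^T,\qquad\phi_2=(0,1)^T,\qquad\phi_3=(1,1)^T.
$$

The vectors $\psi_k$ span $\mathbb R^2$ and sum to zero, so both assumptions hold. For $\theta=(r,r)^T$ and $\gamma=(1,-1)^T$ we have $A\gamma=\gamma$ and $\psi_3^T\gamma=0$. Hence

$$
\nabla^2l(\theta)\,\gamma=-p(r)\gamma,\qquad M'(\theta)\,\gamma=(1-p(r))\gamma.
$$

Since $p(r)=m(r)h(r)\to0$ as $r\to\infty$, the function $l$ is not strongly concave on $\mathbb R^2$, and $M$ is not a contraction of $\mathbb R^2$ in any norm. Nevertheless, (9) holds on all of $\mathbb R^2$ with a single $\epsilon$.

## 6. SUMMARY

The exponential convergence of the EM iteration with batched binary-valued observations has been reduced to the estimate (9). No observation enlarges the error. With effective data, some observation carries a fixed fraction of the error in the negative direction, and the positivity of $h$ forces that part to shrink. This gives the uniqueness of the ML estimate and the bound of Bi and Zhao (2014), for every threshold and with one rate for all initial values.

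## REFERENCES

Bi, W. and Zhao, Y. (2014). Iterative parameter estimate with batched binary-valued observations: convergence with an exponential rate. *Preprints of the 19th IFAC World Congress*, Cape Town.

Caprio, R., Corenflos, A., and Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

Chak, M., Rico, Z.F., and Zanella, G. (2026). Strong log-concavity in probit regression. arXiv:2605.31218.

Dempster, A., Laird, N., and Rubin, D. (1977). Maximum likelihood from incomplete data via the EM algorithm. *Journal of the Royal Statistical Society, Series B*, 39(1), 1–38.

Freund, R.M., Grigas, P., and Mazumder, R. (2018). Condition number analysis of logistic regression, and its implications for standard first-order solution methods. arXiv:1810.08727.

Godoy, B., Goodwin, G., Agüero, J., Marelli, D., and Wigren, T. (2011). On identification of FIR systems having quantized output data. *Automatica*, 47, 1905–1915.

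Qin, Q. and Hobert, J.P. (2019). Convergence complexity analysis of Albert and Chib's algorithm for Bayesian probit regression. *The Annals of Statistics*, 47(4), 2320–2347. arXiv:1712.08867.

Roy, V. and Hobert, J.P. (2007). Convergence rates and asymptotic standard errors for Markov chain Monte Carlo algorithms for Bayesian probit regression. *Journal of the Royal Statistical Society, Series B*, 69(4), 607–623.

Sampford, M.R. (1953). Some inequalities on Mill's ratio and related functions. *The Annals of Mathematical Statistics*, 24(1), 130–132.

Silvapulle, M.J. (1981). On the existence of maximum likelihood estimators for the binomial response models. *Journal of the Royal Statistical Society, Series B*, 43(3), 310–313.
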